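# The Dimension of Hidden Convexity in the $\ell_0$ Pseudonorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier and De Lara have shown that the $\ell_0$ pseudonorm on $\mathbb R^d$ is a convex function of $x/\|x\|$. We ask how many variables such a convexification needs, when the normalization is replaced by an arbitrary continuous mapping from the unit sphere to $\mathbb R^m$. For the function alone, the answer is $d$. If minimizing $\ell_0$ over the nonzero vectors of any subspace must become a convex program with the same value, the answer is $d(d+1)/2-1$. For $d\ge4$, this dimension is attained only by the mappings $x\mapsto xx^{\mathsf T}/Q(x)$, with $Q$ a positive definite quadratic form, up to affine bijections. For subspaces of dimension at most $r$, the answer is of order $rd$. For linear inequality constraints, no finite dimension suffices.

**Keywords:** $\ell_0$ pseudonorm, hidden convexity, one-sided linear coupling, duality gap, semidefinite lifting, topological dimension.

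## 1 Introduction

In [2], Chancelier and De Lara say that a function displays *hidden convexity* when it can be written $f\circ\theta$ with $f$ closed convex. They prove that $\ell_0$, the number of nonzero entries of a vector, has this form with $\theta(x)=x/\|x\|$. In a footnote, they distinguish this property of *functions* from hidden convexity in *problems*, that is, equivalence with a convex program [1].

We measure the distance between the two notions by the number of components that $\theta$ must have. Some regularity is needed, since $\theta=\ell_0$ would convexify everything with one component. We assume only that $\theta$ is continuous on the sphere, and we obtain the following answers.

| Object to be made convex | Least number of components |
|---|---|
| The function $\ell_0$ | $d$ |
| Its minimization over subspaces of dimension at most $r$ | of order $rd$ |
| Its minimization over all subspaces | $d(d+1)/2-1$ |
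| Its minimization over all polyhedral cones | $+\infty$ |

Thus, the factorization in [2] is optimal for the function, and the classic semidefinite lifting is optimal for the problems. For $d\ge4$, the semidefinite lifting is also essentially unique: a mapping that is merely assumed to be continuous is forced to be a quotient of quadratic forms.

The factorization in [2] has been extended to other norms and to functions of the support [3, 4], and the associated convex lower bounds appear in [5] and [6, §2.3.3]. These works fix the mapping $\theta$. We know of two lines of work in which its dimension is constrained.

Shashkin [12] and Kutateladze and Rubinov [10] study how many functions are needed to generate *all* continuous functions. There, $\theta$ has to be injective, whereas the single function $\ell_0$ does not force injectivity.

Labardini-Fragoso, Neumann-Coto and Takane [11] relate convex bodies whose faces form a projective geometry to cones of Hermitian matrices. We borrow their idea of counting dimensions by sweeping a boundary with faces. In our setting, however, no facial structure is given, and everything has to be derived from the values of convex programs.

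In Sect. 2, we define liftings and their convex programs, and we state two topological lemmas. Sect. 3 treats the function $\ell_0$, and Sect. 4 treats the minimization problems. Appendix A contains the proofs of the technical results.

## 2 Liftings and their convex programs

We set the framework in §2.1 and present the topological tools in §2.2. Throughout, $d\ge2$, the Euclidean unit sphere of $\mathbb R^d$ is $\mathbb S$, and $e_1,\dots,e_d$ is the canonical basis. Unless stated otherwise, subspaces and hyperplanes are linear.

### 2.1 Background on one-sided linear couplings

**Definition 2.1.** A *lifting of dimension $m$* is a continuous mapping $\theta:\mathbb S\to\mathbb R^m$. We denote by $E_\theta$ the space of functions on $\mathbb S$ spanned by $1$ and the components of $\theta$.

We put $\theta(x)=\theta(x/\|x\|)$ for $x\neq0$, and we write $\theta(X)$ for $\theta(X\setminus\{0\})$. Then $c_\theta(x,y)=\langle\theta(x),y\rangle$ is a one-sided linear coupling in the sense of [2]. The identity of $\mathbb S$ gives the E-Capra coupling.

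Let $\mathcal L_\theta$ be the largest closed convex function on $\mathbb R^m$ such that $\mathcal L_\theta\circ\theta\le\ell_0$. The pseudonorm displays hidden convexity with respect to $\theta$ if and only if $\mathcal L_\theta\circ\theta=\ell_0$. We always have
$$\mathcal L_\theta\ge1,\qquad \mathcal L_\theta(\theta(e_i))=1,\qquad \mathcal L_\theta\le d\ \text{ on }\operatorname{co}\theta(\mathbb S).\tag{1}$$

**Definition 2.2.** For a closed cone $X\ne\{0\}$, we put
$$s(X)=\min_{X\setminus\{0\}}\ell_0,\qquad s_\theta(X)=\min_{\operatorname{co}\theta(X)}\mathcal L_\theta,$$
so that $1\le s_\theta(X)\le s(X)$. The lifting is *exact on $X$* if $s_\theta(X)=s(X)$.

When $X$ is the kernel of a matrix, $s(X)$ is the spark of that matrix. The number $s_\theta(X)$ is the best convex lower bound in the variables $\theta$, because it uses the largest objective and the smallest feasible set. By the minimax theorem, it is also the dual value $\sup_y\big(-\ell_0^{c_\theta}(y)-\delta_X^{c_\theta}(-y)\big)$. So exactness means that the coupling has no duality gap.

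For the E-Capra coupling, $s_\theta(V)=1$ for every subspace $V$, since $0\in\operatorname{co}\theta(V)$ and $\mathcal L_\theta(0)=1$. Our exact liftings will all come from the following standard penalty argument.

**Lemma 2.3.** *If $E_\theta$ contains a function $\psi\ge0$ whose zero set is $V\cap\mathbb S$, then $\theta$ is exact on the subspace $V$.*

*Proof.* The function $\psi$ is positive on the compact set $\{x\in\mathbb S:\ell_0(x)<s(V)\}$. Hence $s(V)-\lambda\psi\le\ell_0$ on $\mathbb S$ for large $\lambda$. Write $s(V)-\lambda\psi=a\circ\theta$ with $a$ affine. Then $a\le\mathcal L_\theta$, and $a=s(V)$ on $\operatorname{co}\theta(V)$. ∎

### 2.2 Background on dimension

An *$n$-box* is a product of $n$ nondegenerate compact intervals, and a $0$-box is a point. A *continuum* is a nonempty compact connected set.

**Definition 2.4.** A continuous mapping on a box is *spread* if it is not constant on any continuum that meets two opposite facets.

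The next two lemmas are proved in §A.1. The first is a form of the Lebesgue covering theorem.

**Lemma 2.5.** *Let $\Psi$ be a spread mapping from an $n$-box to $M$, where $M$ is $\mathbb R^k$ or a topological $k$-sphere. Then $n\le k$. If the image of $\Psi$ has empty interior in $M$, then $n\le k-1$.*

**Lemma 2.6.** *Let $R$ be a box, and let $\Psi:R\times[0,1]\to\mathbb R^m$ be continuous, with $\Psi(\cdot,0)$ spread.*

1. *The mapping $\Psi(\cdot,t)$ is spread for all small $t$.*
2. *Suppose that no fiber of $\Psi$ contains a sequence of $R\times\,]0,1]$ converging to a point of $R\times\{0\}$. Then there are arbitrarily small $0<a<b$ such that $\Psi$ is spread on $R\times[a,b]$.*

## 3 Hidden convexity in the function $\ell_0$

Each level of the pseudonorm costs one dimension.

**Theorem 3.1.** *The least dimension of a lifting with respect to which $\ell_0$ displays hidden convexity is $d$.*

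*Proof.* Dimension $d$ is attained in [2]. Conversely, suppose that $\mathcal L_\theta\circ\theta=\ell_0$, so that $m\ge1$.

• We show that $\theta(\mathbb S)$ has empty interior. On an open ball contained in $\theta(\mathbb S)$, the function $\mathcal L_\theta$ would be continuous and integer valued, hence constant. By convexity, this constant would be its global minimum $1$. The ball would then lie in the finite set $\{\theta(\pm e_i)\}_i$, which is impossible.

• Put $\Psi_k(t)=\theta(1,t_1,\dots,t_k,0,\dots,0)$. Suppose that $k<d-1$ and that $\Psi_k$ is spread on a $k$-box $R$ with positive coordinates; this is trivial for $k=0$. The function $\mathcal L_\theta\circ\Psi_{k+1}$ equals $k+1$ on $R\times\{0\}$ and $k+2$ on $R\times\,]0,1]$. By Lemma 2.6, $\Psi_{k+1}$ is spread on some $R\times[a,b]$ with $a>0$.

By induction, we get a spread mapping from a $(d-1)$-box to $\theta(\mathbb S)$. Lemma 2.5 gives $d-1\le m-1$. ∎

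For the rank of $p\times q$ matrices with $p,q\geq2$, the least dimension is therefore $\min(p,q)$. The vector of singular values gives the upper bound, and the restriction to diagonal matrices gives the lower bound.

## 4 Hidden convexity in the minimization problems

We consider subspaces of bounded dimension in §4.1 and all subspaces in §4.2. We identify the optimal liftings in §4.3, and we turn to inequality constraints in §4.4.

### 4.1 Subspaces of bounded dimension

**Theorem 4.1.** *For $1\le r\le d-1$, let $m_r$ be the least dimension of a lifting that is exact on all nonzero subspaces of dimension at most $r$. Then*
$$\tfrac12\,r(2d-r-1)\ \le\ m_r\ <\ (r+1)(2d-r-1).$$

*Proof of the lower bound.* Let $\theta$ be such a lifting. Consider a lower triangular $d\times r$ matrix $Y$ with unit diagonal and columns $y_1,\dots,y_r$. It has $r(2d-r-1)/2$ entries below the diagonal, which we initially set to zero. We turn them into variables one at a time, column by column and from top to bottom.

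When $j$ is the current column, we maintain a box $R$ of positive values of the variables, and positive weights $w_1,\dots,w_j$ with sum $1$, such that

- (a) every minor of $Y$ is either identically zero or nowhere zero on $R$;
- (b) the mapping $\Psi=\sum_{l\le j}w_l\,\theta(y_l)$ is spread on $R$.

At the start, $j=1$ and $R$ is a point. To pass to the next column, we replace $\Psi$ by $(1-w)\Psi+w\,\theta(e_{j+1})$ with $w>0$ small, using Lemma 2.6(1).

It remains to introduce a new variable $t$ in column $j$. Let $k\le d-j$ be the value of $\ell_0(y_j)$ at $t=0$, and let $V=\operatorname{span}(y_1,\dots,y_j)$.

• We check (a). Each minor is $\alpha+t\beta$, where each of $\alpha$ and $\beta$ is identically zero or nowhere zero on $R$. By compactness, (a) holds on $R\times\,]0,b_0]$ for some $b_0>0$.

• We prove that $s(V)\ge k+1$ on $R\times\,]0,b_0]$. It suffices to show that any $d-k$ rows of $(y_1,\dots,y_j)$ have rank $j$. One of these rows, say $i_*$, lies in the support of $y_j$. Among the others, choose $i_1<\dots<i_{j-1}$. Since $i_l\ge l$, the minor on these $j$ rows contains the nonzero term $\pm Y_{i_*j}\prod_{l<j}Y_{i_ll}$. Distinct nonzero terms of this determinant are distinct monomials. So the minor is not identically zero, and by (a) it never vanishes.

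• We check the hypothesis of Lemma 2.6(2). Suppose that $\Psi=q$ along a convergent sequence, indexed by $\nu$, with $0<t^\nu\to0$. Let $\Phi$ be the smallest face of $\operatorname{co}\theta(\mathbb S)$ containing $q$. It is closed and has $q$ in its relative interior. As $w_j>0$, it contains every $\theta(y_j^\nu)$. The points
$$q^\nu=\big(1-\tfrac1d\big)\,\theta(y_j^\nu)+\tfrac1d\,q\ \in\ \Phi\cap\operatorname{co}\theta(V^\nu)$$
therefore converge to a point $q^\infty$ in the relative interior of $\Phi$. The restriction of $\mathcal L_\theta$ to $\Phi$ is finite and convex, hence continuous at $q^\infty$. But exactness gives $\mathcal L_\theta(q^\nu)\ge k+1$ for large $\nu$, whereas (1) gives
$$\mathcal L_\theta(q^\infty)\le\big(1-\tfrac1d\big)k+1<k+1.$$
This is a contradiction.

Thus (a) and (b) hold on some $R\times[a,b]$. Once all the variables have been introduced, Lemma 2.5 gives the bound. ∎

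It is known in quantum tomography that $O(rd)$ linear measurements can single out each positive semidefinite matrix of rank $r$ [7]. Here is a direct construction of the variant that we need.

*Proof of the upper bound.* Identify $x\in\mathbb R^d$ with the polynomial $\sum_ix_it^{i-1}$. Let $F$ be the span of the quadratic forms
$$x\mapsto\int_{\mathbb R}g(t)\,x^{(i)}(t)^2\,e^{-t^2}dt,\qquad 0\le i\le r,\quad g\text{ a polynomial}.$$
The square of the $i$-th derivative has $2(d-i)-1$ coefficients, so $\dim F\le(r+1)(2d-r-1)$. The space $F$ contains the positive definite form $Q(x)=\int x^2e^{-t^2}dt$. Complete $Q$ to a basis $Q,Q_1,\dots,Q_m$ of $F$, and put $\theta=(Q_1/Q,\dots,Q_m/Q)$.

Integration by parts and induction on $|i-l|$ show that $F$ contains $\int g\,x^{(i)}x^{(l)}e^{-t^2}dt$ for all $i,l\le r$. Let $v_1,\dots,v_k$, with $k\le r$, be a basis of $V$, and let $W(x)$ be the Wronskian of $v_1,\dots,v_k,x$. Then the form $\int W(x)^2e^{-t^2}dt$ belongs to $F$. It vanishes exactly on $V$, because polynomials have zero Wronskian if and only if they are linearly dependent. We conclude by Lemma 2.3. ∎

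### 4.2 All subspaces

For all subspaces, we get the exact constant from a local analysis at a single jump of $\ell_0$.

Let $P$ be a Euclidean space of dimension $n+1\ge2$, and let $p\in P$ be a unit vector. A *sector at $p$* is a set
$$\{(\cos t)\,p+(\sin t)\,u:\ u\in\Omega,\ 0<t<\tau\},\tag{2}$$
where $0<\tau\le\pi$ and $\Omega$ is a nonempty open subset of the unit sphere of $p^\perp$. We write $\mu(X)$ for the dimension of the affine hull of $\theta(X)$.

**Definition 4.2.** Let $U$ be a sector at $p$, or the unit sphere of $P$. A continuous mapping $\theta:\overline U\to\mathbb R^m$ *isolates $p$ on $U$* if there is $c\in\,]0,1[$ such that, for a dense set of hyperplanes $H$ of $P$,
$$\operatorname{co}\theta(H\cap U)\ \cap\ \big((1-c)\,\theta(p)+c\operatorname{co}\theta(\overline U)\big)=\emptyset.\tag{3}$$

This property passes to smaller sectors. It also passes to $L\cap U$ when $L$ is a subspace of dimension at least $2$ that contains $p$ and meets $U$. Indeed, a dense set of hyperplanes of $P$ cuts out a dense set of hyperplanes of $L$.

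For a lifting $\theta$ and $p=e_i$, we have $\mathcal L_\theta\le1+cd$ on the second set in (3), by (1). Consequently, for any subspace $P\ni e_i$ of dimension at least $2$,
$$\inf_{H\in\mathcal H}s_\theta(H)>1\text{ for a dense set }\mathcal H\text{ of hyperplanes of }P\ \Longrightarrow\ \theta\text{ isolates }e_i\text{ on }P\cap\mathbb S.\tag{4}$$

The following proposition is proved in §A.2.

**Proposition 4.3.** *Suppose that $\theta$ isolates $p$ on $U$.*

1. *We have $\mu(U)\ge n(n+3)/2$.*
2. *Suppose that $n\ge2$ and that $\mu(U')=\mu(U)$ for every sector $U'\subset U$ at $p$. Then $\mu(L\cap U)\le\mu(U)-n-1$ for every hyperplane $L\ni p$ that meets $U$.*

Put $N=d(d+1)/2-1$. For a positive definite quadratic form $Q$, the *semidefinite lifting*
$$\theta_Q(x)=xx^{\mathsf T}/Q(x)$$
takes its values in an affine hyperplane of the symmetric matrices. Hence it has dimension $N$.

**Theorem 4.4.** *The least dimension of a lifting that is exact on all nonzero subspaces is $N$. More precisely:*

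1. *Every semidefinite lifting is exact on all nonzero subspaces.*
2. *If $1\le r\le d-1$ and $\theta$ has dimension $m<r(r+3)/2$, then*
$$\inf\{s_\theta(V):\ \dim V=r,\ s(V)=d-r+1\}=1.$$

With $o(d^2)$ variables, the convex bound is thus arbitrarily close to the trivial bound $1$ on problems whose value is $d-o(d)$.

*Proof.* • For item 1, apply Lemma 2.3 with $\psi(x)=\operatorname{dist}(x,V)^2/Q(x)$.

• We prove item 2. A subspace of dimension $r$ satisfies $s(V)=d-r+1$ exactly when all the $r\times r$ minors of a basis are nonzero. Take one such subspace $V_0$, for instance from a Vandermonde matrix. As $s(V_0)\ge2$, the space $P=V_0+\mathbb Re_1$ has dimension $r+1$. The hyperplanes $V$ of $P$ with $s(V)=d-r+1$ form a nonempty Zariski open set, hence a dense set. If the infimum exceeded $1$, then (4) and Proposition 4.3 would give $m\ge r(r+3)/2$.

For $r=d-1$, we have $r(r+3)/2=N$, which gives the first assertion. ∎

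The same argument covers the usual systems $Ax=b$. For a continuous $\theta:\mathbb R^d\to\mathbb R^m$, define $\mathcal L_\theta$ as before, now including the origin. Say that $\theta$ is exact on $X$ if $\inf_{\operatorname{co}\{\theta(x):x\in X\}}\mathcal L_\theta=\min_X\ell_0$.

**Corollary 4.5.** *The least $m$ for which a continuous $\theta:\mathbb R^d\to\mathbb R^m$ is exact on all affine subspaces is $d(d+3)/2$.*

*Proof.* Identify $\mathbb R^d$, by central projection, with an open hemisphere in $\mathbb R^{d+1}$ whose center $p$ corresponds to $0$. Affine hyperplanes that miss $0$ have value $1$, whereas $\mathcal L_\theta(\theta(0))=0$. So an exact $\theta$ isolates $p$ on any sector with $\tau<\pi/2$, with $c=1/(2d)$. Proposition 4.3 with $n=d$ gives the lower bound.

For the upper bound, take $\theta(x)=(x,xx^{\mathsf T})$ and argue as in Lemma 2.3 with $\psi(x)=\|Ax-b\|^2$. This function is bounded away from zero on the vectors that are sparser than every solution. Indeed, their image under $A$ is a finite union of subspaces that misses $b$. ∎

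### 4.3 Uniqueness of the semidefinite lifting

There are classical characterizations of the mapping $x\mapsto xx^{\mathsf T}$, for instance among tight embeddings [9]. The following one uses only the values of convex programs.

**Theorem 4.6.** *Let $d\ge4$ and let $\theta$ be a lifting of dimension $N$. The following statements are equivalent.*

1. *The lifting $\theta$ is exact on all nonzero subspaces.*
2. *The infimum of $s_\theta(H)$, over the hyperplanes $H$ that contain no $e_i$, is greater than $1$.*
3. *We have $\theta=T\circ\theta_Q$ for an affine bijection $T$ and a positive definite quadratic form $Q$.*

The main step is the following proposition, proved in §A.3. We denote by $I_j$ the space of functions in $E_\theta$ that vanish on $\{x_j=0\}$.

**Proposition 4.7.** *Under statement 2, for each $j$ there is a continuous function $\rho_j:\mathbb S\to\mathbb R$ such that*
$$I_j=\{\rho_j\lambda:\ \lambda\text{ a linear form}\}.$$
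*Moreover, $\rho_j$ does not vanish identically on $\{x_i=0\}$ when $i\ne j$.*

*Proof of Theorem 4.6.* Statement 3 implies statement 1 by Theorem 4.4, and statement 1 clearly implies statement 2. Assume statement 2.

• We compare the functions $\rho_j$. For $j\ne1$, the nonzero function $\rho_1x_j$ lies in $I_j$. So $\rho_1x_j=\rho_j\lambda_j$ for a nonzero linear form $\lambda_j$. On $\{x_1=0\}\cap\mathbb S$, the function $\rho_1$ vanishes, while $\rho_j$ is nonzero on a nonempty relatively open set. Hence $\lambda_j$ is a multiple of $x_1$. After rescaling $\rho_j$, we have $\rho_1x_j=\rho_jx_1$.

• Put $\rho=\sum_j\rho_jx_j$. On $\mathbb S$, we get $\rho x_1=\rho_1$, and then $\rho x_jx_1=\rho_jx_1$. By continuity, $\rho_j=\rho x_j$ for all $j$. Thus $E_\theta$ contains the $N+1$ functions $\rho\,x_ix_j$ with $i\le j$. They are linearly independent, because $\rho$ is nonzero on a nonempty open set. Therefore they span $E_\theta$.

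In particular, $1=\rho Q$ for a quadratic form $Q$. This form has no zero on $\mathbb S$, so it is positive definite after a possible change of sign. Hence $E_\theta=E_{\theta_Q}$, which is statement 3. ∎

Uniqueness fails for $d=2$. By Lemma 2.3, any homeomorphism from the projective line onto the boundary of a strictly convex planar body gives an exact lifting.

### 4.4 Inequality constraints

**Proposition 4.8.** *For $0<t<1$, let $X_t=\{x:\ tx_1\le x_j\le x_1,\ j=2,\dots,d\}$. Then $s(X_t)=d$, but $s_\theta(X_t)\to1$ as $t\to0$ for every lifting $\theta$.*

*Proof.* The nonzero points of $X_t$ have positive entries. As $t$ decreases to $0$, the sets $\operatorname{co}\theta(X_t)$ increase to a convex set $C$ whose closure contains $\theta(e_1)$. Take $z$ in the relative interior of $C$ and $\eta\in\,]0,1[$. The point $(1-\eta)\theta(e_1)+\eta z$ belongs to $C$, hence to $\operatorname{co}\theta(X_t)$ for small $t$. By (1), $\mathcal L_\theta\le1+\eta d$ at this point. ∎

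## 5 Conclusion

Hidden convexity in the $\ell_0$ pseudonorm takes $d$ continuous variables, and hidden convexity in its minimization over subspaces takes $d(d+1)/2-1$. For $d\ge4$, the semidefinite liftings are the only ones to attain the latter number.

These results concern dimension and not running time: computing the spark is NP-hard [14], so the exact convex programs should not be expected to be tractable. We have not determined the exact value of $m_r$ for $1<r<d-1$, nor whether Theorem 4.6 holds for $d=3$.

## A Appendix

### A.1 Properties of spread mappings

We use three classical facts; the first two are in [8, Chap. IV and V].

- A compact subset of $\mathbb R^k$, or of a $k$-sphere, has covering dimension at most $k$. If its interior is empty, its covering dimension is at most $k-1$.
- If an $n$-box has a finite open cover in which no point lies in more than $n$ members, then some member meets two opposite facets (Lebesgue).
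- A sequence of continua in a compact metric space has a subsequence that converges to a continuum in the Hausdorff distance.

*Proof of Lemma 2.5.* It suffices to show that the image has covering dimension at least $n$. This is clear for $n=0$. Suppose that it fails for some $n\geq1$. Then, for each $\varepsilon>0$, the image has a finite open cover by sets of diameter less than $\varepsilon$, with no point in more than $n$ of them.

The connected components of their preimages are open and cover the box with multiplicity at most $n$. Extract a finite subcover. One of its members meets two opposite facets, and its closure is a continuum whose image has diameter at most $\varepsilon$. A limit of such continua, as $\varepsilon\to0$, shows that $\Psi$ is not spread. ∎

*Proof of Lemma 2.6.* For small $b$, no continuum of $R\times[0,b]$ on which $\Psi$ is constant has a projection meeting two opposite facets of $R$. Otherwise, a limit as $b\to0$ would contradict the assumption on $\Psi(\cdot,0)$. This gives item 1.

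A continuum that meets both $R\times\{0\}$ and $R\times\{b\}$ contains a sequence with $t>0$ converging to a point with $t=0$. Under the hypothesis of item 2, $\Psi$ is therefore spread on $R\times[0,b]$. If it were not spread on $R\times[a,b]$ for a sequence $a\to0$, a limit of continua would again give a contradiction. ∎

### A.2 Mappings that isolate a point

*Proof of Proposition 4.3.* We translate so that $\theta(p)=0$. The set $C=\operatorname{co}\theta(\overline U)$ is a convex body in its linear span, which has dimension $\mu=\mu(U)$. Interiors and boundaries are taken in this span. Put
$$D=\overline{C\setminus cC},\qquad Z=D\cap\tfrac c2C.$$
If $U$ is the whole sphere, we let $\Omega$ be the whole unit sphere of $p^\perp$, and $\tau=\pi$.

• We prove that, for every hyperplane $L$ of $P$,
$$\overline{\operatorname{co}}\,\theta(L\cap U)\subset D.\tag{5}$$
Approximate $L$ by hyperplanes $H$ that satisfy (3). As $U$ is open in the sphere, any finite family of points of $L\cap U$ is a limit of families in $H\cap U$. Convex combinations of the images of the latter lie in $C\setminus cC$, and (5) follows. In particular, $\theta(U)\subset D$. Hence $0\in Z$ and $\mu\ge1$.

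• We prove that $Z$ is a subset of $\partial C$ with empty interior in $\partial C$. Let $q\in Z$. If $q$ were interior to $C$, then so would be $q/c$, since $2q/c\in C$ and $1<1/c<2/c$. The point $q$ would then be interior to $cC$, contrary to $q\in D$.

Next, suppose that $Z$ contains a neighborhood of $q$ in $\partial C$, and take $z$ in the interior of $cC$. Every point of $C$ near $q$ lies on a segment from $z$ to a point of that neighborhood. Hence it lies in $cC$, which again contradicts $q\in D$.

As $Z$ is nonempty, $\partial C$ cannot consist of two points. So $\mu\ge2$, which is item 1 for $n=1$.

• We prove item 2. Let $k$ be the maximum of $\mu(L\cap U)$ over the hyperplanes $L\ni p$ that meet $U$, and let $L_0$ attain it. For each such $L$, the affine hull of $\theta(L\cap U)$ contains $0$. So we can choose $x_1,\dots,x_k\in L_0\cap U$ with linearly independent images.

Parametrize the hyperplanes $L_\nu\ni p$ near $L_0$ by their unit normals $\nu$, ranging over a small set $\mathcal N$ homeomorphic to an $(n-1)$-box. Let $x_l(\nu)$ be the normalized projection of $x_l$ on $L_\nu$. If $\mathcal N$ is small enough, each $L_\nu$ meets $\Omega$, the points $x_l(\nu)$ lie in $U$, and their images are independent. By maximality of $k$, these images form a basis of the span of $\theta(L_\nu\cap U)$. Define
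$$\Psi(\nu,w)=\sum_{l=1}^kw_l\,\theta(x_l(\nu)),\qquad \nu\in\mathcal N,\quad w\in\Big[\frac c{4\mu},\frac c{2\mu}\Big]^k.$$
By (5), and since $\sum_lw_l\le c/2$, the mapping $\Psi$ takes its values in $Z$.

We claim that $\Psi$ is not constant on any continuum with more than one point. Suppose that it equals $q$ on such a continuum. Since $\nu$ and $q$ determine $w$, the projection $\Gamma\subset\mathcal N$ of the continuum is connected and has two points $\nu_1\ne\nu_2$.

As $q\in\partial C$, there is a nonzero affine function $a$ on the span of $C$, with $a\ge0$ on $C$ and $a(q)=0$. For $\nu\in\Gamma$, the point $q$ is a convex combination, with positive coefficients, of $0$ and the $\theta(x_l(\nu))$. So $a$ vanishes at these points, and hence on $\theta(L_\nu\cap U)$.

The set $L_{\nu_1}\cap\Omega$ spans $L_{\nu_1}\cap p^\perp$, so it has a point outside $L_{\nu_2}$. Perturbing this point shows that the open set
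$$\Omega'=\{u\in\Omega:\ \langle\nu_1,u\rangle\langle\nu_2,u\rangle<0\}$$
is nonempty. As $\Gamma$ is connected, each $u\in\Omega'$ lies in some $L_\nu$ with $\nu\in\Gamma$. Therefore $a\circ\theta$ vanishes on the sector $U'$ given by $\Omega'$ and $\tau$ in (2). Then $\mu(U')<\mu$, contrary to the hypothesis. This proves the claim.

Thus $\Psi$ is spread, and its image has empty interior in the $(\mu-1)$-sphere $\partial C$. Lemma 2.5 gives $n-1+k\le\mu-2$, which is item 2.

• We prove item 1 by induction on $n$. For $n\ge2$, choose a sector $U_0\subset U$ for which $\mu(U_0)$ is least, and a hyperplane $L\ni p$ that meets it. Item 2 applies to $U_0$, and $\theta$ isolates $p$ on the sector $L\cap U_0$ of $L$. Hence
$$\mu(U)\ge\mu(U_0)\ge\frac{(n-1)(n+2)}2+n+1=\frac{n(n+3)}2.\qquad∎$$

### A.3 Functions that vanish on a coordinate hyperplane

We use the local form of the fundamental theorem of projective geometry (see [13]). *Let $O$ be an open cube in $\mathbb R^n\subset\mathbb{RP}^n$, with $n\ge2$. Every continuous injective mapping $O\to\mathbb{RP}^n$ that sends collinear points to collinear points is the restriction of a projective transformation.*

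*Proof of Proposition 4.7.* By (4), $\theta$ isolates each $e_i$ on $\mathbb S$. We first observe that
$$\mu(U)=\mu(P)=\tfrac12v(v+1)-1\tag{6}$$
for every subspace $P\ni e_i$ of dimension $v\ge2$ and every sector $U$ of $P$ at $e_i$. The lower bounds are Proposition 4.3(1). The upper bound holds for $P=\mathbb R^d$, because $m=N$. If (6) holds for $P$ and $v\geq3$, then Proposition 4.3(2), applied to $P\cap\mathbb S$, gives the upper bound for the hyperplanes of $P$ that contain $e_i$. So (6) follows by downward induction.

By symmetry, we treat $j=d$. Put $\hat\theta=(1,\theta)$, and let $A_X$ be the linear span of $\hat\theta(X)$. Define
$$\Lambda=\{x_d=0\},\qquad \phi=\hat\theta\bmod A_\Lambda,\qquad \operatorname{rk}X=\dim\operatorname{span}\phi(X).$$
By (6), $\phi$ takes its values in a space of dimension $d$. The elements of $I_d$ are the linear functions of $\phi$. Moreover, for $i<d$:

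- (a) every sector of $\mathbb R^d$ at $e_i$ has rank $d$;
- (b) every subspace $P\ni e_i$ has rank at most $\dim P$.

Property (a) is immediate from (6). For (b), if $P\not\subset\Lambda$, then $\operatorname{rk}P\le\dim A_P-\dim A_{P\cap\Lambda}\le\dim P$ by (6), and because $\hat\theta(e_i)\neq0$. We also note that the rank of a subspace cannot decrease under small perturbations.

• We prove that
$$\operatorname{rk}V\le\dim V\quad\text{whenever }1\le\dim V\le d-2.\tag{7}$$
Suppose that $\dim V=d-2$ and $\operatorname{rk}V\ge d-1$. After a perturbation, $V=L_\alpha\cap L^\beta$, where
$$L_\alpha=\{x_1=\alpha(x_3,\dots,x_d)\}\ni e_2,\qquad L^\beta=\{x_2=\beta(x_3,\dots,x_d)\}\ni e_1$$
for linear forms $\alpha$ and $\beta$. For $\beta'$ near $\beta$, the subspace $L_\alpha\cap L^{\beta'}$ still has rank at least $d-1$. By (b), $\phi(L^{\beta'})$ and $\phi(L_\alpha)$ then have the same span, of dimension $d-1$. The hyperplanes $L^{\beta'}$ cover a sector at $e_1$, which contradicts (a).

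Now let $\dim V=v<d-2$, and assume (7) in dimension $v+1$. If $\operatorname{rk}V\ge v+1$, then every $\phi(V+\mathbb Rx)$ has the same span as $\phi(V)$. This gives $d\le v+1$, which is false.

Since $d\ge4$, inequality (7) applies to lines and to planes.

• Fix $i<d$. Call a plane $V\ni e_i$ *good* if it has rank $2$ and contains no other coordinate axis. We prove that good planes exist.

Take $y$ with $\phi(y)\ne0$, so that $y_d\ne0$. The hyperplane $L=\{y_dx_i=y_ix_d\}$ contains $y$, misses $e_i$, and has rank at most $d-1$ by (b). For $z\in L$ near $y$, we have $\phi(z)\ne0$, and the planes $\operatorname{span}(e_i,z)$ cover a sector at $e_i$. If they all had rank $1$, this sector would have rank at most $\operatorname{rk}L$, contrary to (a). So one of them has rank $2$, and perturbing it gives infinitely many good planes.

On a good plane $V$, the mapping $\phi$ vanishes only on $\mathbb Re_i$. Indeed, $\dim A_V=3$, so $A_V\cap A_\Lambda=\mathbb R\hat\theta(e_i)$. Thus $\phi(x)=0$ implies $\theta(x)=\theta(e_i)$, and hence $\mathcal L_\theta(\theta(x))=1$. A point outside the coordinate axes lies in a hyperplane that contains no $e_l$, so statement 2 of Theorem 4.6 excludes it.

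In particular, $\phi$ does not vanish identically on $\{x_i=0\}$.

• On the open set $G=\{\phi\ne0\}$, let $[\phi(x)]$ denote the line $\mathbb R\phi(x)$. We prove that, if $[\phi]$ is not locally constant at $y\in G$, then every neighborhood of $y$ has rank $d$.

Take a small open cube around $y$ in the affine hyperplane $\{x_d=y_d\}$. The mapping $[\phi]$ is nonconstant on some segment of the cube parallel to some $e_i$ with $i<d$, and hence on the nearby parallel segments. By (7), the image of each such segment spans the image of the whole plane that contains it. These planes cover a sector at $e_i$, and (a) applies.

• We prove that $[\phi(x)]\ne[\phi(x')]$ when $x,x'\in G$ are linearly independent. Suppose that both are the same line $\Delta$.

Take a good plane other than $\operatorname{span}(x,x')$, and intersect it with $\{x_d=1\}$. This affine line lies in $G$. It has rank $2$, because lines through the origin have rank at most $1$. So $[\phi]$ is continuous and nonconstant on it, and takes infinitely many values. Each value is attained at a point where $[\phi]$ is not locally constant. We can therefore choose such a point $y$ with $\phi(y)\notin\Delta$ and $y\notin\operatorname{span}(x,x')$.

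Let $M\ni y$ be a linear complement of $\operatorname{span}(x,x')$. Every $z$ near $y$ can be written $z_0+tx+t'x'$, where $z_0\in M$ and $z_1=z_0+tx$ are near $y$. In particular, $\phi(z_0)$ and $\phi(z_1)$ are not in $\Delta$. Since planes have rank at most $2$,
$$\phi(z_1)\in\Delta+\mathbb R\phi(z_0),\qquad \phi(z)\in\Delta+\mathbb R\phi(z_1).$$
So a neighborhood of $y$ has rank at most $1+\operatorname{rk}M\le d-1$. This contradicts the previous step.

• Finally, take an open cube $O\subset G$ in an affine hyperplane $\{x_d=\pm1\}$. On $O$, the mapping $[\phi]$ is continuous and injective, and it preserves collinearity by (7). Hence there is a linear isomorphism $B$ such that $[\phi(z)]=\mathbb RBz$ for $z\in O$.

Let $x\ne0$, and choose $z,z'\in O$ such that $x,z,z'$ are linearly independent. The plane $\operatorname{span}(x,z)$ meets $O$ in a segment, so by (7) its image under $\phi$ spans exactly $B\operatorname{span}(x,z)$. The same holds with $z'$. Intersecting these two spans gives $\phi(x)\in\mathbb RBx$.

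Thus $\phi(x)=\rho_d(x)Bx$ on $\mathbb S$, with $\rho_d$ continuous. This gives the description of $I_d$. We have already seen that $\phi$, and hence $\rho_d$, does not vanish identically on $\{x_i=0\}$ for $i<d$. ∎
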